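\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,bm,cite}

\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Sb}{\overline{\mathcal{S}}}
\newcommand{\mB}{\mathbf{B}}
\newcommand{\mD}{\mathbf{D}}
\newcommand{\mH}{\mathbf{H}}
\newcommand{\mI}{\mathbf{I}}
\newcommand{\mQ}{\mathbf{Q}}
\newcommand{\mR}{\mathbf{R}}
\newcommand{\mU}{\mathbf{U}}
\newcommand{\mW}{\mathbf{W}}
\newcommand{\mPhi}{\bm{\Phi}}
\newcommand{\mSig}{\bm{\Sigma}}
\newcommand{\bc}{\bm{c}}
\newcommand{\be}{\bm{e}}
\newcommand{\br}{\bm{r}}
\newcommand{\bs}{\bm{s}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bx}{\bm{x}}
\newcommand{\bz}{\bm{z}}
\newcommand{\bphi}{\bm{\phi}}
\newcommand{\bpsi}{\bm{\psi}}
\newcommand{\bsig}{\bm{\sigma}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\done}{\hspace*{\fill}\rule{1.3ex}{1.3ex}}

\begin{document}

\title{A Short Proof of Mean-Square Stability for\\ Distributed Learning of Graph Signals}
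\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the theorem of Di Lorenzo, Banelli, Barbarossa, and Sardellitti that diffusion adaptation learns a bandlimited graph signal from random noisy samples in a mean-square stable manner. An energy identity shows that, without noise, each sampling node drives to zero the error component that it measures, and that this property passes across every link of the network. No consensus theorem, spectral gap, or perturbation argument is needed. The original proof discards second-order terms in the step-sizes, whereas the present one is exact and covers all step-sizes between 0 and 2.
\end{abstract}

\section{Introduction}

Graph signal processing carries the tools of Fourier analysis over to data indexed by the vertices of a network \cite{shuman,sandryhaila}. One of its central questions is how to recover a bandlimited signal from its values on a few vertices. Recovery conditions were given in \cite{pesenson,chen,tsitsvero}, and centralized adaptive estimators in \cite{lms,agsp}. Building on the diffusion strategies of \cite{lopes,cattivelli}, Di Lorenzo, Banelli, Barbarossa, and Sardellitti \cite{source} proposed a distributed estimator in which nodes take samples at random times. Their main result \cite[Theorem 1]{source} is that this estimator is mean-square stable.

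The difficulty is that each node measures a single direction of the unknown vector, so that the local updates are not strict contractions. The proof in \cite{source} approximates the second-moment matrix by a Kronecker product, splits the mean error into an average and a disagreement, approximates the characteristic polynomial of the resulting block matrix, and bounds the two diagonal blocks separately. The errors of the two approximations are assumed to be negligible. Rigorous analyses exist for related and more general data models. The one in \cite{sayed} uses the Jordan decomposition of a primitive combination matrix and small step-size estimates. The works \cite{chenliuguo,xieguo} study products of random matrices under a cooperative excitation condition, and a recent paper in this line \cite{gan} relies on an eigenvalue bound involving the algebraic connectivity.

The arguments closest to ours concern noise-free algorithms. Distributed linear equation solvers are analyzed with mixed matrix norms in \cite{mou}, and over random networks in \cite{yi}. For projected consensus, \cite[Lemma 3]{nop} uses a decreasing energy to show that the local corrections vanish; agreement then comes from the geometric convergence of products of weight matrices. The shortest related proof that we know is the deterministic one in \cite[Sec. IV-B]{fullmer}, which invokes the Perron--Frobenius theorem and a convergence theorem for paracontractions. The proofs in \cite{mou,nop,fullmer} assume positive self-weights.

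\textit{Contributions:} We prove \cite[Theorem 1]{source} with none of this machinery.
\begin{enumerate}
\item We remove the step of proving that the nodes agree. The core of the proof consists of expanding two squares and following a path in the graph.
\item We neglect no term, so that stability is obtained for the true second-moment matrix, with an explicit step-size bound.
\item We allow zero self-weights, including periodic combination matrices, for which plain averaging does not converge.
\end{enumerate}
The two expansions are known. One is the energy relation of the least mean squares filter \cite{filters}. The other is the variance identity for weighted averages, applied to consensus in \cite{noot} and \cite[Lemma 2]{nedicliu}. We use the decrease of energy as in \cite{nop}, and handle the noise by the standard variance relation \cite{cattivelli,source}. The simplification, which we have not seen elsewhere, is to compare a node at time $n+1$ with its neighbor at time $n$, and to carry each measured component along the links separately.

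Sec. II fixes the notation, and Sec. III recalls the model and the algorithm. The theorem is stated and proved in Sec. IV, with its core step in the Appendix. Sec. V concludes.

\section{Graph Signal Processing Background}

Consider an undirected graph on the vertices $\{1,\ldots,N\}$, and let $\mU$ be a unitary matrix of eigenvectors of its Laplacian. The graph Fourier transform of a signal $\bx\in\mathbb{C}^N$ is $\mU^H\bx$. For a set of frequencies $\F$, let $\mU_\F$ consist of the corresponding columns of $\mU$, and let $\bc_i^H$ be the $i$-th row of $\mU_\F$. Since $\mU$ is unitary, $\mU_\F^H\mU_\F=\mI$ and $\|\bc_i\|\le1$. For a vertex set $\mathcal{S}$, the diagonal matrix $\mD_{\mathcal{S}}$ keeps the entries in $\mathcal{S}$ and sets the others to zero. A square matrix is \textit{stable} if its spectral radius is less than one or, equivalently, if its powers tend to zero.

\section{Distributed Learning from Random Samples}

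This section recalls the setting of \cite{source}.

\smallskip
\textit{Assumption 1 (Bandlimited):} The unknown signal is $\bx^o=\mU_\F\bs^o$ for some $\bs^o\in\mathbb{C}^{|\F|}$. \done
\smallskip

At time $n$, node $i$ has access to
\begin{equation}\label{model}
y_i[n]=d_i[n]\left(\bc_i^H\bs^o+v_i[n]\right).
\end{equation}
Here $d_i[n]\in\{0,1\}$ equals one with probability $p_i$. The noise $v_i[n]$ has mean zero and variance $\sigma_i^2$, and is independent over nodes and time.

\subsection{Condition for Signal Reconstruction}

Let $\Sb=\{i\,|\,p_i>0\}$ be the expected sampling set, and $\Sb_c$ its complement. The reconstruction condition is
\begin{equation}\label{cond}
\big\|\mD_{\Sb_c}\mU_\F\big\|_2<1.
\end{equation}
It implies that \textit{the vectors $\{\bc_k\}_{k\in\Sb}$ span $\mathbb{C}^{|\F|}$}. Indeed, if $\bs$ is orthogonal to all of them, then $\|\mD_{\Sb_c}\mU_\F\bs\|=\|\mU_\F\bs\|=\|\bs\|$, and so $\bs=\mathbf{0}$.

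\subsection{Adaptive Diffusion Strategy}

Node $i$ keeps an estimate $\bs_i[n]$ of $\bs^o$, and runs the adapt-then-combine recursion with step-size $\mu_i$:
\begin{equation}\label{atc}
\begin{aligned}
\bpsi_i[n]&=\bs_i[n]+\mu_id_i[n]\,\bc_i\left(y_i[n]-\bc_i^H\bs_i[n]\right),\\
\bs_i[n+1]&=\textstyle\sum_{j}w_{ij}\,\bpsi_j[n].
\end{aligned}
\end{equation}
Its estimate of the signal value $x_i^o$ is $x_i[n]=\bc_i^H\bs_i[n]$. The weight $w_{ij}$ is zero unless $j=i$ or $j$ is a neighbor of $i$ in a communication graph, which may differ from the graph of Sec. II. The matrix $\mW=\{w_{ij}\}$ is doubly stochastic:
\begin{equation}\label{weights}
w_{ij}\ge0,\qquad \mW\one=\one,\qquad \one^T\mW=\one^T.
\end{equation}
In \cite{source}, the communication graph is connected and the weights are said to match it. We need only the following form of this requirement (see Remark 1).

\smallskip
\textit{Assumption 2 (Topology):} The links $\{i,j\}$ with $w_{ij}>0$ or $w_{ji}>0$ connect all the nodes. \done

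\section{Mean-Square Analysis}

Let $\be_i[n]=\bs_i[n]-\bs^o$, and let $\be[n]=\mathrm{col}\{\be_i[n]\}_{i=1}^N$. Substituting (\ref{model}) into (\ref{atc}) and using $d_i[n]^2=d_i[n]$ gives
\begin{equation}\label{error}
\be[n+1]=\mB[n]\,\be[n]+\bu[n],
\end{equation}
where
\begin{align*}
\mB[n]&=(\mW\otimes\mI)\,\mathrm{diag}\big\{\mI-\mu_id_i[n]\,\bc_i\bc_i^H\big\}_{i=1}^N,\\
\bu[n]&=(\mW\otimes\mI)\,\mathrm{col}\big\{\mu_id_i[n]v_i[n]\,\bc_i\big\}_{i=1}^N.
\end{align*}
Two more assumptions complete the setting.

\smallskip
\textit{Assumption 3 (Independent sampling):} The vectors $(d_1[n],\ldots,d_N[n])$, $n\ge0$, are independent and identically distributed. The sampling process, the noise process, and $\be[0]$ are mutually independent, and $\E\|\be[0]\|^2<\infty$. \done

\smallskip
\textit{Assumption 4 (Step-sizes):} For every $i$, we have $\mu_i>0$ and $\mu_i\|\bc_i\|^2<2$. \done
\smallskip

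The second sentence of Assumption 3 is implicit in the variance computation of \cite{source}. Independence of the sampling across nodes, also assumed there, is not needed. Assumption 4 holds whenever $0<\mu_i<2$, and thus includes the sufficiently small step-sizes of \cite{source}.

\subsection{Mean-Square Stability}

For a positive semidefinite matrix $\mSig$ with $\bsig=\mathrm{vec}(\mSig)$, write $\|\be\|^2_{\bsig}=\be^H\mSig\be$. As in \cite{source}, the algorithm is called \textit{mean-square stable} if $\E\,\be[n]\to\mathbf{0}$ and $\E\|\be[n]\|^2_{\bsig}$ has a finite limit for every such $\mSig$. Define
\begin{equation*}
\mB=\E\,\mB[n],\qquad \mH=\E\big\{\mB[n]^T\otimes\mB[n]^H\big\},\qquad \mR=\E\big\{\bu[n]\bu[n]^H\big\},\qquad \br=\mathrm{vec}(\mR),
\end{equation*}
so that $\mH\bsig=\mathrm{vec}(\E\{\mB[n]^H\mSig\mB[n]\})$ and $\br^H\bsig=\E\|\bu[n]\|^2_{\bsig}$. In (\ref{error}), the matrix $\mB[n]$ is independent of $\be[n]$, and $\bu[n]$ has mean zero conditionally on both. Therefore,
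\begin{equation}\label{moments}
\E\,\be[n+1]=\mB\,\E\,\be[n],\qquad
\E\|\be[n+1]\|^2_{\bsig}=\E\|\be[n]\|^2_{\mH\bsig}+\br^H\bsig.
\end{equation}

\smallskip
\noindent\textit{Theorem 1 (Mean-square stability):} Let Assumptions 1--4 and conditions (\ref{cond}) and (\ref{weights}) hold for model (\ref{model}). Then $\mB$ and $\mH$ are stable, and algorithm (\ref{atc}) is mean-square stable from every initial condition.

\smallskip
\noindent\textit{Proof.} Let $\mPhi[n]=\mB[n-1]\cdots\mB[0]$, with $\mPhi[0]=\mI$. Each column of $\mPhi[n]$ solves the noise-free recursion $\bz[n+1]=\mB[n]\bz[n]$ from a deterministic starting point. The Appendix shows that every such solution tends to zero in mean square. Since the factors of $\mPhi[n]$ are independent,
\begin{equation*}
\mB^n=\E\,\mPhi[n],\qquad \mH^n=\E\big\{\mPhi[n]^T\otimes\mPhi[n]^H\big\}.
\end{equation*}
The entries of these matrices are first and second moments of entries of $\mPhi[n]$, so they tend to zero by the Cauchy--Schwarz inequality. Hence $\mB$ and $\mH$ are stable. Iterating (\ref{moments}) now gives $\E\,\be[n]=\mB^n\E\,\be[0]\to\mathbf{0}$ and
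\begin{equation}\label{limit}
\E\|\be[n]\|^2_{\bsig}=\E\|\be[0]\|^2_{\mH^n\bsig}+\br^H\sum_{l=0}^{n-1}\mH^l\bsig\;\longrightarrow\;\br^H(\mI-\mH)^{-1}\bsig,
\end{equation}
as required. \done

\smallskip
\textit{Remark 1:} Assumption 2 costs no generality. It holds for the weights constructed in \cite[Sec. III-B]{source}, and it follows from the inequality $\|\mW-\one\one^T/N\|_2<1$ used in the proof there. It is strictly weaker than that inequality: on an even ring with weight $1/2$ on each of the two neighbors, $\mW$ has the eigenvalue $-1$, and Theorem 1 still applies.

The proof also settles every other $\mW$ satisfying (\ref{weights}). The conclusion of Theorem 1 holds if and only if $\{\bc_k\}_{k\in\mathcal{C}\cap\Sb}$ spans $\mathbb{C}^{|\F|}$ for each connected component $\mathcal{C}$ of the graph of positive weights. For sufficiency, apply the Appendix to each component. For necessity, let $\bs\ne\mathbf{0}$ be orthogonal to these vectors for some $\mathcal{C}$. The vector with blocks $\bs$ on $\mathcal{C}$ and $\mathbf{0}$ elsewhere is then fixed by $\mB$, so this initial error persists in the mean. In particular, the conclusion fails for $\mW=\mI$ when $|\F|\ge2$. Connectivity in \cite[Theorem 1]{source} must therefore refer to the links that carry weight. \done

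\smallskip
\textit{Remark 2:} The constant 2 in Assumption 4 is the best possible. Take $\mU_\F=\one/\sqrt{N}$, $p_i=1$, and $\mu_i\|\bc_i\|^2=2$ for all $i$. Then $\mB=-\mW$, which has the eigenvalue $-1$. \done

\subsection{Steady-State Behavior}

Let $\mQ=\mathrm{diag}\{\bc_i\bc_i^H\}_{i=1}^N$. Since $x_i[n]-x_i^o=\bc_i^H\be_i[n]$, the choice $\mSig=\mQ$ in (\ref{limit}) yields the network mean-square deviation
\begin{equation*}
\lim_{n\to\infty}\sum_{i=1}^N\E\,|x_i[n]-x_i^o|^2=\br^H(\mI-\mH)^{-1}\mathrm{vec}(\mQ).
\end{equation*}
Keeping only the $i$-th block of $\mQ$ gives the deviation at node $i$. These are the steady-state formulas of \cite[Sec. IV-B]{source}, written with $\br^H$ in place of $\br^T$ to allow for complex regressors. By Theorem 1, they hold throughout the range of Assumption 4, and the limits are approached exponentially fast.

\section{Conclusions}

The mean-square stability of distributed graph signal learning follows from one energy balance. The energy lost in adaptation controls what each node measures, and the energy lost in combination passes this control to its neighbors. The argument gives the theorem of \cite{source} without approximations, under a step-size bound that each node can check on its own.

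\section*{Appendix\\ Stability of the Noise-Free Recursion}

Let $\bz[n+1]=\mB[n]\bz[n]$, with $\bz[0]$ deterministic. We show that $\E\|\bz[n]\|^2\to0$. Node by node, the recursion reads
\begin{equation}\label{local}
\epsilon_j[n]=d_j[n]\,\bc_j^H\bz_j[n],\qquad
\bphi_j[n]=\bz_j[n]-\mu_j\epsilon_j[n]\,\bc_j,\qquad
\bz_i[n+1]=\sum_jw_{ij}\,\bphi_j[n].
\end{equation}

\textit{Energy balance:} Set $\alpha_j=\mu_j(2-\mu_j\|\bc_j\|^2)$, which is positive by Assumption 4. Expanding the squares, with $d_j[n]^2=d_j[n]$ in the first line and $\sum_jw_{ij}=1$ in the second, gives
\begin{align*}
\|\bz_j[n]\|^2-\|\bphi_j[n]\|^2&=\alpha_j\,|\epsilon_j[n]|^2,\\
\sum_jw_{ij}\|\bphi_j[n]\|^2-\|\bz_i[n+1]\|^2&=\sum_jw_{ij}\,\|\bz_i[n+1]-\bphi_j[n]\|^2.
\end{align*}
Sum the first line over $j$ and the second over $i$, and add the results. Since $\sum_iw_{ij}=1$, the terms $\|\bphi_j[n]\|^2$ cancel:
\begin{equation}\label{energy}
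\boxed{\;\|\bz[n]\|^2-\|\bz[n+1]\|^2=\sum_j\alpha_j\,|\epsilon_j[n]|^2+\sum_{i,j}w_{ij}\,\|\bz_i[n+1]-\bphi_j[n]\|^2.\;}
\end{equation}
Thus $\E\|\bz[n]\|^2$ is nonincreasing and nonnegative, so its decrements tend to zero. The expectation of each term on the right of (\ref{energy}) therefore tends to zero as well. From here on, arrows denote convergence in mean square. In view of the middle equation in (\ref{local}), we have obtained
\begin{equation}\label{link}
\epsilon_j[n]\to0\quad\text{for all }j,\qquad\qquad
\bz_i[n+1]-\bz_j[n]\to\mathbf{0}\quad\text{whenever }w_{ij}>0.
\end{equation}

\textit{Propagation along the links:} Fix $k\in\Sb$, and consider the following property of a node $i$:
\begin{equation}\label{property}
\bc_k^H\bz_i[n]\to0.
\end{equation}
Node $k$ has this property. Indeed, $d_k[n]$ is independent of $\bz[n]$, so $p_k\,\E|\bc_k^H\bz_k[n]|^2=\E|\epsilon_k[n]|^2$, and $p_k>0$. Next, if $w_{ij}>0$, then by (\ref{link}) node $i$ has the property if and only if node $j$ does, because shifting a sequence by one step does not change its limit. By Assumption 2, every node has the property.

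Hence (\ref{property}) holds for all $i$ and all $k\in\Sb$. The vectors $\{\bc_k\}_{k\in\Sb}$ span $\mathbb{C}^{|\F|}$ by (\ref{cond}), so $\bz_i[n]\to\mathbf{0}$ for every $i$. \done

\begin{thebibliography}{99}

\bibitem{shuman}
D.~I. Shuman, S.~K. Narang, P.~Frossard, A.~Ortega, and P.~Vandergheynst, ``The emerging field of signal processing on graphs,'' \emph{IEEE Signal Process. Mag.}, vol.~30, no.~3, pp. 83--98, 2013.

\bibitem{sandryhaila}
A.~Sandryhaila and J.~M.~F. Moura, ``Discrete signal processing on graphs,'' \emph{IEEE Trans. Signal Process.}, vol.~61, no.~7, pp. 1644--1656, 2013.

\bibitem{pesenson}
I.~Z. Pesenson, ``Sampling in Paley--Wiener spaces on combinatorial graphs,'' \emph{Trans. Amer. Math. Soc.}, vol.~360, no.~10, pp. 5603--5627, 2008.

\bibitem{chen}
S.~Chen, R.~Varma, A.~Sandryhaila, and J.~Kova\v{c}evi\'c, ``Discrete signal processing on graphs: Sampling theory,'' \emph{IEEE Trans. Signal Process.}, vol.~63, no.~24, pp. 6510--6523, 2015.

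\bibitem{tsitsvero}
M.~Tsitsvero, S.~Barbarossa, and P.~Di~Lorenzo, ``Signals on graphs: Uncertainty principle and sampling,'' \emph{IEEE Trans. Signal Process.}, vol.~64, no.~18, pp. 4845--4860, 2016.

\bibitem{lms}
P.~Di~Lorenzo, S.~Barbarossa, P.~Banelli, and S.~Sardellitti, ``Adaptive least mean squares estimation of graph signals,'' \emph{IEEE Trans. Signal Inf. Process. Netw.}, vol.~2, no.~4, pp. 555--568, 2016.

\bibitem{agsp}
P.~Di~Lorenzo, P.~Banelli, E.~Isufi, S.~Barbarossa, and G.~Leus, ``Adaptive graph signal processing: Algorithms and optimal sampling strategies,'' arXiv:1709.03726, 2017.

\bibitem{lopes}
C.~G. Lopes and A.~H. Sayed, ``Diffusion least-mean squares over adaptive networks: Formulation and performance analysis,'' \emph{IEEE Trans. Signal Process.}, vol.~56, no.~7, pp. 3122--3136, 2008.

\bibitem{cattivelli}
F.~S. Cattivelli and A.~H. Sayed, ``Diffusion LMS strategies for distributed estimation,'' \emph{IEEE Trans. Signal Process.}, vol.~58, no.~3, pp. 1035--1048, 2010.

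\bibitem{source}
P.~Di~Lorenzo, P.~Banelli, S.~Barbarossa, and S.~Sardellitti, ``Distributed adaptive learning of graph signals,'' arXiv:1609.06100, 2016.

\bibitem{sayed}
A.~H. Sayed, ``Adaptation, learning, and optimization over networks,'' \emph{Found. Trends Mach. Learn.}, vol.~7, no. 4--5, pp. 311--801, 2014.

\bibitem{chenliuguo}
C.~Chen, Z.~Liu, and L.~Guo, ``Performance bounds of distributed adaptive filters with cooperative correlated signals,'' \emph{Sci. China Inf. Sci.}, vol.~59, 2016.

\bibitem{xieguo}
S.~Xie and L.~Guo, ``Analysis of distributed adaptive filters based on diffusion strategies over sensor networks,'' \emph{IEEE Trans. Autom. Control}, vol.~63, no.~11, 2018.

\bibitem{gan}
D.~Gan, S.~Chen, and Y.~Wang, ``Tracking analysis of compressed-communication distributed adaptive estimation for time-varying parameters,'' arXiv:2610.39229, 2026.

\bibitem{mou}
S.~Mou, J.~Liu, and A.~S. Morse, ``A distributed algorithm for solving a linear algebraic equation,'' arXiv:1503.00808, 2015.

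\bibitem{yi}
P.~Yi, J.~Lei, Y.~Hong, J.~Chen, and G.~Shi, ``Distributed linear equations over random networks,'' arXiv:2008.09795, 2020.

\bibitem{nop}
A.~Nedi\'c, A.~Ozdaglar, and P.~A. Parrilo, ``Constrained consensus and optimization in multi-agent networks,'' arXiv:0802.3922, 2008.

\bibitem{fullmer}
D.~Fullmer and A.~S. Morse, ``A distributed algorithm for computing a common fixed point of a finite family of paracontractions,'' arXiv:1703.05233, 2017.

\bibitem{filters}
A.~H. Sayed, \emph{Adaptive Filters}. Wiley, 2008.

\bibitem{noot}
A.~Nedi\'c, A.~Olshevsky, A.~Ozdaglar, and J.~N. Tsitsiklis, ``On distributed averaging algorithms and quantization effects,'' arXiv:0711.4179, 2007.

\bibitem{nedicliu}
A.~Nedi\'c and J.~Liu, ``Lyapunov approach to consensus problems,'' arXiv:1407.7585, 2014.

\end{thebibliography}

\end{document}
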